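# Halfspace Depth Trimmed Means and Trimmed Scatter Matrices of Elliptical Data in Growing Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The asymptotic distributions of depth-based trimmed means and trimmed scatter matrices are known when the dimension, the trimming proportion and the distribution are fixed. For the halfspace depth, constant weights and elliptically symmetric distributions satisfying a local regularity condition, we prove finite-sample linear representations in which all three may depend on the sample size $n$. For normal data and a fixed trimming proportion $1-p$, we locate the critical dimension up to $O(\log\log n)$. The normal approximations for the trimmed mean and for the traceless part of the standardized trimmed scatter matrix hold for $d\le d_n^*-C\log\log n$, where $d_n^*=2\log n-2\Phi^{-1}(p)\sqrt{\log n}$. For $d\ge d_n^*$, the sample central region contains every observation with probability tending to one, and the approximation for the mean fails. The representation of the whole scatter matrix has a smaller threshold, $1.248\ldots\log n$. In the same normal model, the asymptotic relative efficiencies decay like $e^{-0.1987\ldots d}$. For multivariate $t$ distributions, the results allow $d$ to be a small power of $n$ and the trimming proportion to vanish.

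**Keywords:** Multivariate Trimmed Mean, Trimmed Scatter Matrix, Halfspace Depth, Growing Dimension, Asymptotic Distribution, Asymptotic Efficiency

## 1. Introduction and Preliminaries

A depth function ranks multivariate observations from the center outward, so that location and scatter can be estimated from the deepest part of a sample. The halfspace depth of Tukey [1] is
$$D_F(x)=\inf\{P(H): H\text{ is a closed halfspace containing }x\},\qquad x\in\mathbb R^d .$$
The $p$th central region $C_F(p)$ is the smallest set of the form $\{D_F\ge t\}$ with probability at least $p$. The sample versions are written $D_n$ and $C_n(p)$.

Means trimmed at a fixed depth level were studied by Donoho and Gasko [2], Massé [3] [4] and Wang [5] for the halfspace depth, and by Zuo [6] for the projection depth. Nolan [7] linearized the sample halfspace depth contours. Cholaquidis, Fraiman, Moreno and Perera [8] treated smoothed versions for general depths.

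The closest work is that of Wang [9], who trims a fixed proportion $1-p$. Theorem 2 of [9] gives linear representations and normal limits for the trimmed mean and scatter matrix, assuming expansions of the sample depth and its contours and a Donsker condition. Corollary 1 of [9] makes the limits explicit for the halfspace depth, constant weights and elliptical distributions. All the efficiency calculations there concern this case.

These limit theorems keep the dimension fixed. Finite-sample deviation bounds are available for the depth regions [10] and the Tukey median [11], and high-dimensional normal approximations for coordinatewise trimmed means [12]. Vanishing trimming is well understood on the line [13], and Maller [14] treats multivariate trimming by a fixed family of sets. None of these results gives the distribution of a depth-trimmed estimator in growing dimension.

Uniform bounds on the contours are too crude for this purpose. For normal data they have size $n^{-1/2}e^{d/4+o(d)}$, whereas the error of the trimmed mean turns out to have size $n^{-1/2}e^{0.099\ldots d}$. An exponentially large cancellation between directions must therefore be retained, including in the remainder.

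In this paper, we extend the conclusions of Theorem 2 of [9], in the setting of its Corollary 1, to varying $d$, $p$ and $F$, with explicit remainders. Expansions of the depth and Donsker conditions are not assumed. Other depths, nonconstant weights and nonelliptical distributions are not treated. Section 2 contains the definitions. Section 3 gives the representations, the normal approximations and the dimension thresholds. Section 4 deals with efficiency. The main proofs are in the **Appendix**.

The proof uses the Efron–Stein inequality [15], as Reitzner [16] did for random polytopes, and a leave-two-out calculation of the kind used by Rogers and Wagner [17]. Localizing the minimal halfspaces is an idea from [7] [3]. The main additional step is to show that the spacings between consecutive sample contours in separated directions are almost uncorrelated (Lemma 3).

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $v'$ for a transpose, and $A^\circ=A-(\operatorname{tr}A)\mathbf I/d$ for the traceless part of a matrix. The uniform probability on $S^{d-1}$ is $\omega$, the empirical measure is $P_n$, and $Ph=\int h\,dP$. The letter $C$ denotes an absolute constant, which may change from line to line, unless another dependence is stated.

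## 2. Definitions and Basic Properties

Let $d\ge2$ and $0<p<1$. Following [9], let $\mu_n$ and $\Sigma_n$ be the mean and covariance matrix of the empirical distribution conditioned on $C_n(p)$. Their population versions are $\mu_F$ and $\Sigma_F$. This definition keeps all observations tied at the cutoff depth. The *randomized version* keeps exactly the $\lceil np\rceil$ deepest observations, with ties broken uniformly at random.

The estimators are affine equivariant. For an elliptical distribution with center $\theta$ and matrix $\Lambda$, we therefore state everything for the standardized observations $Z_i=\Lambda^{-1/2}(X_i-\theta)$. These are independent copies of a spherically symmetric vector $Z$ with a density.

Let $g$ be the density of $R=\|Z\|$, let $f$ be the density of one coordinate of $Z$, and put $q(s)=\int_s^\infty f$. Define $r,\alpha,m,a$ by
$$P(R\le r)=p,\qquad \alpha=q(r),\qquad m=rg(r),\qquad a=g(r)/f(r).$$
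Then $C_F(p)$ is the ball of radius $r$, its boundary has depth $\alpha$, $\mu_F=0$, and $\Sigma_F=\lambda\mathbf I$ with $\lambda=E[R^2;R\le r]/(pd)$.

Put $H(v,s)=\{z:v'z\ge s\}$ and $H_u=H(u,r)$. The influence functions found in [9] can be written
$$l(z)=\frac1p\Big\{z\,1(\|z\|\le r)+ar\int u\,1(z\in H_u)\,d\omega(u)\Big\},$$
$$k(z)=\frac1p\Big\{\Big(zz'-\frac{r^2}d\mathbf I\Big)1(\|z\|\le r)+ar^2\int (uu')^\circ\,1(z\in H_u)\,d\omega(u)\Big\}.$$
Let $\sigma_l^2=P\|l\|^2$ and $\sigma_k^2=P\|k^\circ\|^2$. The traceless symmetric matrices form a space of dimension $d'=(d-1)(d+2)/2$.

A spherical cap of angular radius $b$ has measure $G(b)=\gamma_d\int_0^b\sin^{d-2}t\,dt$, where $G(\pi)=1$. Set
$$\beta(z)=\arccos\min(1,r/\|z\|),\qquad \psi(z)=\omega\{u:z\in H_u\}=G(\beta(z)),$$
so that $P\psi=\alpha$. The remainders will be measured in terms of
$$V^2=m+a^2P\psi^2,\qquad \varepsilon=V/(p\sqrt n).$$

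**Proposition 1.** *Let $c(\rho)=\rho/p$ for $\rho\le r$, and $c(\rho)=\frac{ra\gamma_d}{p(d-1)}(1-r^2/\rho^2)^{(d-1)/2}$ for $\rho>r$.*

1) *For $z=\rho u$ with $\|u\|=1$, we have $l(z)=c(\rho)u$ and $k^\circ(z)=c(\rho)\min(\rho,r^2/\rho)(uu')^\circ$. If $\rho>r$, then $ra\psi(z)/(pd)\le c(\rho)\le ra\psi(z)/p$.*

2) *$l(Z)$ and $k^\circ(Z)$ are centered. Their covariance operators are $\sigma_l^2/d$ and $\sigma_k^2/d'$ times the identity on their respective spaces. Also $Pk=\Sigma_F-r^2\mathbf I/d$.*

*Proof.* Over the cap of radius $\beta\le\pi/2$ about the first axis, the integrals of $u_1$ and $u_1^2-1/d$ are $\gamma_d\sin^{d-1}\beta/(d-1)$ and $\gamma_d\sin^{d-1}\beta\cos\beta/d$. The average of $u_1$ over this cap lies between $\int|u_1|d\omega\ge1/d$ and $1$. This gives 1). Part 2) follows from rotation invariance and the identity $\int(u'Au)^2d\omega=2\|A\|^2/(d(d+2))$ for traceless symmetric $A$. □

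## 3. Asymptotic Distributions

We use two conditions, which involve a number $K\ge2$.

(R₁) If $|s-r|\le r/K$, then $f(s),g(s)>0$, and both $|\log(f(s)/f(r))|$ and $|\log(g(s)/g(r))|$ are at most $K|s-r|/r$.

(R₂) $p\ge1/K$, $\;rg(r)\ge(1-p)/K$, and $rf(r)\ge\alpha/K$.

Let $\Omega_n=\Sigma_n-\Sigma_F-(P_n-P)k$ denote the remainder for the scatter matrix.

**Theorem 1.** *Let $Z$ be spherically symmetric and satisfy (R₁) and (R₂). Let $n\ge3$, and suppose that*
$$Kd\log n\le L\le(n\alpha)^{1/300}.$$
*Then, with probability at least $1-C/L$,*

1) $\displaystyle \|\mu_n-P_nl\|\le \frac{Cr\varepsilon}{L^3}\le\frac{C\sigma_l}{L^2\sqrt n}$;

2) $\displaystyle \|\Sigma_n^\circ-P_nk^\circ\|\le \frac{Cr^2\varepsilon}{L^3}$;

3) $\displaystyle \|\Omega_n\|\le Cr^2\Big(\frac{\varepsilon}{L^3}+\frac{L^{13}}{n\alpha}\Big)$.

*The same bounds hold for the randomized version.*

**Remark.** The effective sample size is $n\alpha$, the expected number of observations beyond a tangent hyperplane of $C_F(p)$. No moments are needed. For fixed $F$ and $p$, the conditions hold if $f$ and $g$ are positive and Lipschitz near $r$. The remainders $o_p(n^{-1/2})$ of [9] then become $O_p(n^{-1/2-1/100})$. The numerical exponents have not been optimized, and the bounds are not intended for moderate $n$.

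Let $\Delta_1$ be the supremum, over convex sets, of the absolute difference between the law of $\sqrt{nd}\,\mu_n/\sigma_l$ and the standard normal law on $\mathbb R^d$. Define $\Delta_2$ in the same way for $\sqrt{nd'}\,\Sigma_n^\circ/\sigma_k$ in the space of traceless symmetric matrices.

**Corollary 1.** *Under the conditions of Theorem 1, with $\varrho=r^2V/(p\sigma_k)$,*
$$\Delta_1\le C\Big(\frac1L+\frac{d^{7/4}P\|l\|^3}{\sigma_l^3\sqrt n}\Big),\qquad
\Delta_2\le C\Big(\frac1L+\frac{d^{3/2}\varrho}{L^3}+\frac{d^{7/2}P\|k^\circ\|^3}{\sigma_k^3\sqrt n}\Big).$$

For normal data, these bounds reach the critical dimension. With $\Phi$ the standard normal distribution function, put
$$d_n^*=2\log n-2\Phi^{-1}(p)\sqrt{\log n},\qquad
\kappa=1-\frac1{\sqrt2}+\frac12\log(2\sqrt2-2)=0.1987\ldots$$

**Theorem 2.** *Fix $p\in(0,1)$. Let $Z\sim N_d(0,\mathbf I)$ with $d=d_n\ge2$, and let $n\to\infty$.*

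1) *If $d\le d_n^*-2500\log\log n$, then $\Delta_1+\Delta_2\to0$. This also holds for the randomized version.*

2) *If $d\ge d_n^*$, then $C_n(p)$ contains all the observations with probability tending to one, and $\Delta_1\to1$.*

3) *Suppose that $d/\log n\to t\in[0,2)$. Then, in probability,*
$$\frac{\sqrt n\,\|\Omega_n\|}{\sigma_k}\to\begin{cases}0,&t<1/(1-\kappa)=1.248\ldots,\\ \infty,&t>1/(1-\kappa).\end{cases}$$
*If $t>0$, then $\operatorname{tr}\Omega_n\ge n^{t/2-1-o(1)}$ with probability tending to one.*

**Remark.** The scale $n=e^{d/2}$ is the known threshold for the Gaussian measure of a Gaussian polytope; see Corollary 1.6 of [18]. Part 2) uses the usual first-moment argument for that threshold. The substance is part 1), which shows that the fixed-dimensional formulas remain correct almost up to that point.

Part 3) explains why the traceless part is treated separately. Errors in the depth ranking inflate the scale of $\Sigma_n$. Already for $t>1$, this inflation exceeds the $O(d/\sqrt n)$ standard deviation of $\operatorname{tr}P_nk$. Parts 2) and 3) concern the estimators defined through $C_n(p)$.

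Heavy tails permit much larger dimensions. The next result includes the Cauchy distribution.

**Corollary 2.** *For each $\nu>0$ there is a constant $A_\nu$ with the following property. Let $Z$ have the $d$-dimensional spherical $t$ distribution with $\nu$ degrees of freedom. If $d=d_n\ge2$, $p=p_n\in[1/2,1)$ and $n(1-p)\ge(d\log n)^{A_\nu}$, then $\Delta_1+\Delta_2\to0$.*

## 4. Asymptotic Relative Efficiencies

At the normal model, the efficiencies defined in Section 4 of [9], relative to the sample mean and the sample covariance matrix, are
$$ARE(\mu_n)=d/\sigma_l^2,\qquad ARE(\Sigma_n)=2d'\lambda^2/\sigma_k^2 .$$
The second refers to estimation of shape. Tables 2 and 4 of [9] cover $d\le8$, and all their entries exceed $1/2$. This does not persist in high dimension.

**Theorem 3.** *Fix $p\in(0,1)$ and let $Z\sim N_d(0,\mathbf I)$.*

1) *As $d\to\infty$, both efficiencies are $\exp\{-\kappa d+O(\sqrt d)\}$.*

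2) *If $d/\log n\to t<\infty$, then $\|\mu_n\|=n^{-(1-\kappa t)/2+o_p(1)}$ for $t<2$, and $\|\mu_n\|=n^{-1/2+o_p(1)}$ for $t>2$.*

**Table 1.** The exponent $b$ in $\|\mu_n\|=n^{-b+o_p(1)}$ for normal data.

| $t$ | 0 | 0.5 | 1 | 1.5 | $t\uparrow2$ | $t>2$ |
|---|---|---|---|---|---|---|
| $b$ | 0.5 | 0.4503 | 0.4006 | 0.3509 | 0.3012 | 0.5 |

The loss of efficiency thus changes the rate of convergence, and the exponent is the same for every fixed trimming proportion. The exponent $1/2$ returns for $t>2$ only because nothing is trimmed.

## Appendix: Proofs of Main Results

Four lemmas precede the proof of Theorem 1, and its conditions are assumed in all four. We may suppose that $L$ exceeds a large absolute constant, since otherwise the probability bound is trivial. Note that $K,d\le L$ and $n\ge n\alpha\ge L^{300}$.

Clearly $\alpha\le1-p$. Integrating (R₁) on either side of $r$ and using (R₂) gives
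$$\frac{1-p}K\le m\le eK\min(p,1-p),\qquad \frac\alpha K\le rf(r)\le eK\alpha,\qquad a\alpha\le Km. \tag{1}$$
For $|s-r|\le r/K$, it follows that
$$\frac{\alpha|s-r|}{eKr}\le|q(s)-\alpha|\le \frac{e^2K\alpha|s-r|}{r}. \tag{2}$$
Since $P(r/2\le R\le r)\ge m/(eK)$, Proposition 1 gives
$$\frac{p^2\sigma_l^2}{r^2}\ge\frac m{4eK}+\frac{a^2P\psi^2}{d^2},\qquad
\frac{p^2\sigma_k^2}{r^4}\ge\frac m{32eK}+\frac{a^2P(\psi^2\cos^2\beta)}{2d^2}. \tag{3}$$
In particular $r\varepsilon\le CL\sigma_l/\sqrt n$, which is the second inequality in Theorem 1 1).

Set
$$\delta=L^6/\sqrt{n\alpha}\le L^{-144},\qquad \eta=L^{-70},\qquad \tau=L^{-32},\qquad \ell=\lceil L^{28}\rceil,$$
$$I=[r(1-\delta),r(1+\delta)],\qquad \mathcal A=\{z:\|z\|\in I\},\qquad
\mathcal J=\{j\in\mathbb Z:|j-n\alpha|\le L^4\sqrt{n\alpha}\}.$$
Define inner and outer approximations to $H_u$ by
$$H_u^-=\{z:\angle(u,z)<\beta(z)-4\eta\},\qquad
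H_u^+=\{z:\|z\|\ge r(1-\eta^2),\ \angle(u,z)\le\beta(z)+4\eta\}.$$
Put $\chi(z)=\omega\{u:z\in H_u^+\setminus H_u^-\}$. By rotation invariance, $P(H_u^+\setminus H_u^-)=P\chi$.

**Lemma 1.**

1) *If $\rho\in I$ and $\angle(u,v)\le\eta$, then $H_u^-\subset H(v,\rho u'v)\subset H_u^+$. Also $\mathcal A\cap H_u^-=\emptyset$.*

2) *$P\chi\le CL^{-34}\alpha$ and $P\chi^2\le CL^{-34}P\psi^2$.*

3) *$\iint P(H_u\cap H_v)\,d\omega\,d\omega=P\psi^2$. The pairs with $\angle(u,v)\le\tau$ contribute at most $CL^{-16}P\psi^2$.*

4) *If $\angle(u,v)>\tau$, then $P(H_u^-\setminus H_v^+)\ge\tau\alpha/4$.*

*Proof.* 1) The number $s=\rho u'v$ satisfies $|s-r|\le r\eta^2$. On $[0,1]$ we have $|\arccos x-\arccos y|\le(\pi/2)|x-y|^{1/2}$. Hence, for $\|z\|\ge r/2$, the angle $\arccos\min(1,s/\|z\|)$ is within $3\eta$ of $\beta(z)$. The inclusions follow from the triangle inequality for angles. On $\mathcal A$, we have $\beta\le2\sqrt\delta<4\eta$.

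2) The annulus $1+1/(2K)\le\|z\|/r\le1+1/K$ has probability at least $m/(2eK)$, and $\beta\ge1/L$ on it. For $\eta\le b\le1/L$, the set
$$T_b=\{z:\|z\|\ge r(1-\eta^2),\ \beta(z)\le b\}$$
is contained in $\{|\|z\|-r|\le b^2r\}$, so $P(T_b)\le2eb^2m$. Therefore
$$G(1/L)^iP(T_b)\le CLb^2P\psi^i,\qquad i=1,2. \tag{4}$$
Take $b=L^{-35}$. Then $\chi=0$ for $\|z\|<r(1-\eta^2)$, and $\chi\le G(1/L)$ on $T_b$. Where $\beta>b$, the inequality $G(tx)\le t^{d-1}G(x)$ for $t\ge1$ gives
$$\chi=G(\beta+4\eta)-G(\beta-4\eta)\le C(d\eta/b)\psi\le CL^{-34}\psi .$$
Together with (4), this proves 2).

3) Fubini's theorem gives the identity, and bounds the contribution of close pairs by $P[\psi\min(\psi,G(\tau))]$. Take $b=L^{-16}$. On $T_b$ use (4). Where $\beta>b$, convexity of $G$ on $[0,\pi/2]$ gives $G(\tau)\le(\tau/b)\psi=L^{-16}\psi$.

4) Project $Z$ on a plane containing $u$ and $v$, and condition on the length of the projection. The two halfspaces become arcs of a common length $x\le\pi$, whose centers are $\angle(u,v)$ apart. Their difference has length $\min(x,\angle(u,v))\ge x\tau/\pi$. Thus $P(H_u\setminus H_v)\ge\tau\alpha/\pi$. Subtract $2P\chi$ and apply 2). □

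For a finite set $\mathcal X$, let $\mathcal X(B)$ be its number of points in $B$. Call $\mathcal X$ *typical* if
$$|\mathcal X(B)-nP(B)|\le C_0\big(\sqrt{nP(B)L}+L\big)$$
for all halfspaces, slabs and sets of the form $\{z:\|z\|\text{ lies in an interval}\}$.

We use the relative deviation inequalities of Vapnik and Chervonenkis ([19], Theorem 5.1). For a class with shatter coefficient $\mathbb S$, each of the suprema of $(P-P_n)(B)/\sqrt{P(B)}$ and $(P_n-P)(B)/\sqrt{P_n(B)}$ is at most $2\sqrt{\log(4\mathbb S(2n)/x)/n}$ with probability at least $1-x$. Here $\log\mathbb S(2n)\le Cd\log n$. Let $\mathcal E$ be the event that the sample $\mathcal Z$, and all its subsamples omitting at most two points, are typical. For a suitable absolute $C_0$, we obtain $P(\mathcal E)\ge1-n^{-10}$.

For any finite $\mathcal X$, define the depth count and its localized version by
$$N(x)=\min_v\mathcal X(H(v,v'x)),\qquad N_u(\rho)=\min_{\angle(u,v)\le\eta}\mathcal X(H(v,\rho u'v)),\quad\rho\in I .$$
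The function $N_u$ is nonincreasing. For integers $j$, define the contour radii and their normalized spacings by
$$\rho_j(u)=\sup\big(\{r(1-\delta)\}\cup\{\rho\in I:N_u(\rho)\ge j\}\big),\qquad
s_j(u)=nf(r)\big(\rho_{j-1}(u)-\rho_j(u)\big).$$
By (1), we always have $0\le s_j(u)\le n$.

**Lemma 2.** *Let $\mathcal X$ be typical and $u\in S^{d-1}$.*

1) *Let $|s-r|\le r\eta^2$. Then $N(x)\ge nq(s)-C\sqrt{n\alpha L}$ for $\|x\|\le s$, and $N(x)\le nq(s)+C\sqrt{n\alpha L}$ for $\|x\|\ge s$. In particular, if $|j-n\alpha|\le2L^4\sqrt{n\alpha}$, then $N(x)\ge j$ for $\|x\|\le r(1-\delta/2)$, and $N(x)<j$ for $\|x\|\ge r(1+\delta/2)$.*

2) *$N(\rho u)=N_u(\rho)$ for $\rho\in I$.*

3) *For $\rho<\tilde\rho$ in $I$ and $y=nf(r)(\tilde\rho-\rho)$,*
$$|N_u(\rho)-N_u(\tilde\rho)-y|\le C(L\eta^2y+\sqrt{Ly}+L).$$

4) *For $j\in\mathcal J$, we have $s_{j+i}(u)\le CL$ for $0\le i<\ell$, and $\big|\ell^{-1}\sum_{i=0}^{\ell-1}s_{j+i}(u)-1\big|\le CL^{-13}$.*

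*Proof.* 1) If $\|x\|\le s$, then $H(v,v'x)\supset H(v,s)$ for every $v$. If $\|x\|\ge s$, the reverse inclusion holds for $v=x/\|x\|$. Since $q(s)\le2\alpha$, typicality gives the first two bounds. The last assertion follows from (2), because $n\alpha\delta/K\ge L^5\sqrt{n\alpha}$.

2) If $\angle(u,v)>\eta$, then $\rho u'v\le r(1-\eta^2/4)$. By (2), the corresponding count is at least $n\alpha(1+L^{-141}/C)$. For $v=u$, it is at most $n\alpha(1+CL^{-143})$.

3) The difference $N_u(\rho)-N_u(\tilde\rho)$ lies between the smallest and the largest count of the slabs $\{\rho u'v\le v'z<\tilde\rho u'v\}$ with $\angle(u,v)\le\eta$. By (R₁), each slab has probability $(y/n)(1+O(L\eta^2))$. Now use typicality.

4) By 1) and 2), all the radii involved are interior to $I$. Consider two of them, $\rho_h$ and $\rho_{h+i}$ with $i\ge1$, and put $y=nf(r)(\rho_h-\rho_{h+i})$. Between two points of $(\rho_{h+i},\rho_h)$, the function $N_u$ drops by at most $i-1$. Between points on opposite sides of $[\rho_{h+i},\rho_h]$, it drops by at least $i+1$. Letting the points approach the endpoints in 3) gives
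$$|y-i|\le C(L\eta^2y+\sqrt{Ly}+L),$$
and hence $y\le C(i+L)$. Take $i=1$ and then $i=\ell$. □

**Lemma 3.** *Let $\mathcal X$ be a random sample of size $n-1$. For $j\in\mathcal J$ and $\angle(u,v)>\tau$,*
$$\big|E[(s_j(u)-1)(s_j(v)-1)]\big|\le CL^{-12}.$$

*Proof.* Put $B=H_u^-\setminus H_v^+$ and $B_0=(H_u^+\cup H_v^+)^c$. Lemma 1 gives $P(B)\ge\tau\alpha/4$. The set $B_0$ contains the open ball of radius $r(1-\eta^2)$, so $P(B_0)\ge p/2\ge1/(2L)$.

Condition on the indices of the observations in $B\cup B_0$, and on the positions of all the other observations. If there are $n_0$ such indices, then $Q=\mathcal X(B)$ is conditionally binomial with parameters $n_0$ and $P(B)/P(B\cup B_0)$. By Chebyshev's inequality, $n_0\ge nP(B\cup B_0)/4$ outside an event of probability at most $CL/n$. In that case, the conditional variance of $Q$ is at least $n\tau\alpha/C$.

A binomial law is unimodal, and its largest atom is at most $C$ divided by its standard deviation. Hence the conditional laws of $Q$ and $Q-i$ are within $Ci/\sqrt{n\tau\alpha}$ in total variation.

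By Lemma 1 1), the conditioning determines both functions $N_v$ and $N_u-Q$. Thus it determines $s_j(v)$, while $s_{j+i}(u)$ is a determined function of $j+i-Q$. Write $\tilde s=\min(s,L^2)$. For $0\le i<\ell$, we obtain
$$\big|E[(\tilde s_{j+i}(u)-\tilde s_j(u))(\tilde s_j(v)-1)]\big|
\le CL^4\Big(\frac{\ell}{\sqrt{n\tau\alpha}}+\frac Ln\Big)\le CL^{-100}.$$
Average over $i$. For typical $\mathcal X$, Lemma 2 4) shows that truncation has no effect and that
$$\Big|\ell^{-1}\sum_{i=0}^{\ell-1} s_{j+i}(u)-1\Big|\,|s_j(v)-1|\le CL^{-12}.$$
Atypical samples contribute at most $Cn^{-8}$. □

Define $\xi_j(\rho u;\mathcal X)=1(N_u(\rho)\ge j)-1(\rho\le r)$ on $\mathcal A$, and $\xi_j=0$ elsewhere. Let $\mathcal Z^{(i)}$ be the sample without $Z_i$. For a measurable $\varphi$ with values in a Euclidean space, put
$$U_j(\varphi)=\sum_i\varphi(Z_i)\xi_j(Z_i;\mathcal Z^{(i)}),\qquad
h_\varphi(z)=a\int\varphi(ru)1(z\in H_u)\,d\omega(u).$$
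For random vectors, $\operatorname{Var}W$ means $E\|W-EW\|^2$.

**Lemma 4.** *Let $j\in\mathcal J$, and let $\|\varphi\|\le2$ on $\mathcal A$.*

1) *$\operatorname{Var}U_j(\varphi)\le CL^2nV^2$.*

2) *If also $\|\varphi(\rho u)-\varphi(ru)\|\le3\delta$ on $\mathcal A$, then $\operatorname{Var}\big(U_j(\varphi)-\sum_ih_\varphi(Z_i)\big)\le CL^{-12}nV^2$.*

*Proof.* Put
$$T(\mathcal X)=n\int\varphi\,\xi_j(\cdot;\mathcal X)\,dP=n\int\!\!\int_r^{\rho_j(u)}\varphi(\rho u)g(\rho)\,d\rho\,d\omega(u).$$
Let $\partial_i=T(\mathcal Z)-T(\mathcal Z^{(i)})$ and $W_i=\varphi(Z_i)\xi_j(Z_i;\mathcal Z^{(i)})-T(\mathcal Z^{(i)})/n$. Then
$$U_j(\varphi)=T(\mathcal Z)-\frac1n\sum_i\partial_i+\sum_iW_i. \tag{5}$$
For the subsample under consideration, let $s_*=CL$ if it is typical and $s_*=n$ otherwise. Then $s_j(u)\le s_*$ for all $u$, and $Es_*^2\le CL^2$.

*The first two terms of (5).* Adding a point $z$ moves $\rho_j(u)$ to a value in $[\rho_j(u),\rho_{j-1}(u)]$. By Lemma 1 1), this value is $\rho_j(u)$ if $z\notin H_u^+$, and $\rho_{j-1}(u)$ if $z\in H_u^-$. Compute the spacings from $\mathcal Z^{(n)}$, so that they are independent of $Z_n$. Then $\|\partial_n\|\le Cas_*(\psi+\chi)(Z_n)$, and so
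$$E\|\partial_n\|^2\le CL^2a^2P\psi^2. \tag{6}$$
The second term of (5) therefore has second moment at most $CL^2V^2\le CL^{-12}nV^2$.

The Efron–Stein inequality [15] states that $\operatorname{Var}Y\le\sum_iE\|Y-Y_i\|^2$ for functions of independent variables, whenever $Y_i$ does not depend on the $i$th variable. With (6), it gives $\operatorname{Var}T(\mathcal Z)\le CL^2nV^2$.

Under the assumption in 2), $\varphi(\rho u)g(\rho)=g(r)(\varphi(ru)+O(L\delta))$ on $\mathcal A$. Hence
$$\Big\|\partial_n-h_\varphi(Z_n)-a\int\varphi(ru)(s_j(u)-1)1(Z_n\in H_u)\,d\omega(u)\Big\|\le Cas_*(\chi+L\delta\psi)(Z_n).$$
By Lemma 1 2), the right side has second moment at most $CL^{-32}a^2P\psi^2$. The integral on the left has second moment at most
$$4\iint\big|E[(s_j(u)-1)(s_j(v)-1)]\big|\,P(H_u\cap H_v)\,d\omega\,d\omega
\le C(L^{-12}+L^2L^{-16})P\psi^2,$$
by Lemma 3 for separated pairs and Lemma 1 3) for close pairs. The Efron–Stein inequality now yields
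$$\operatorname{Var}\Big(T(\mathcal Z)-\sum_ih_\varphi(Z_i)\Big)\le CL^{-12}nV^2 .$$

*The last term of (5).* We have $E(W_i\mid\mathcal Z^{(i)})=0$ and $E\|W_1\|^2\le4P(\mathcal A)\le Cm\delta$. Let $\widetilde W_1,\widetilde W_2$ be defined like $W_1,W_2$, with $\mathcal X=\{Z_3,\dots,Z_n\}$ in place of $\mathcal Z^{(1)},\mathcal Z^{(2)}$. Conditional centering gives
$$E\langle W_1,W_2\rangle=E\langle W_1-\widetilde W_1,W_2-\widetilde W_2\rangle .$$
Condition on $\mathcal X$, and put
$$\Xi(x,z)=\varphi(x)[\xi_j(x;\mathcal X\cup\{z\})-\xi_j(x;\mathcal X)],\qquad \bar\Xi(z)=\int\Xi(x,z)\,dP(x).$$
Then $W_1-\widetilde W_1=\Xi(Z_1,Z_2)-\bar\Xi(Z_2)$, and symmetrically for $W_2$.

Let $\Gamma=\{\rho u\in\mathcal A:N_u(\rho)=j-1\}$. By (R₁),
$$P(\Gamma)\le eas_*/n. \tag{7}$$
The vector $\Xi(x,z)$ vanishes unless $x\in\Gamma$ and $z\in H^+_{x/\|x\|}$. Thus $\|\bar\Xi\|\le2P(\Gamma)$ and $E(\|\Xi(Z_1,Z_2)\|\mid\mathcal X)\le4\alpha P(\Gamma)$. In the expanded inner product, each of the three terms containing $\bar\Xi$ is therefore bounded in conditional expectation by $8\alpha P(\Gamma)^2$.

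The remaining term, $\langle\Xi(Z_1,Z_2),\Xi(Z_2,Z_1)\rangle$, vanishes unless $Z_1\in\Gamma$ and $Z_2\in\mathcal A\cap H^+_{Z_1/\|Z_1\|}$. By Lemma 1 1) and 2), this has conditional probability at most $CL^{-34}\alpha P(\Gamma)$. Using (7) and (1), we obtain
$$E\Big\|\sum_iW_i\Big\|^2\le C\big(nm\delta+L^{-33}na\alpha+L^2a^2\alpha\big)\le CL^{-32}nm .$$
Both assertions follow from (5). □

**Proof of Theorem 1.** Put
$$S_j(\varphi)=\sum_i\varphi(Z_i)1(\|Z_i\|\le r)+U_j(\varphi),\qquad M_j=S_j(1).$$
The count $nD_n(Z_i)$ is one more than the depth count of $Z_i$ in $\mathcal Z^{(i)}$. By Lemma 2, on $\mathcal E$,
$$S_j(\varphi)=\sum_i\varphi(Z_i)1(nD_n(Z_i)\ge j+1),\qquad j\in\mathcal J .$$
We use $\varphi_0=1$, $\varphi_1(z)=z/r$ and $\varphi_2(z)=(zz')^\circ/r^2$, all of which satisfy Lemma 4 2). Let $Y_j(\varphi)$ be the centered version of $U_j(\varphi)-\sum_ih_\varphi(Z_i)$. Rotation invariance gives $ES_j(\varphi_1)=0$ and $ES_j(\varphi_2)=0$. Hence
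$$S_j(\varphi_1)=\frac{np}rP_nl+Y_j(\varphi_1),\qquad S_j(\varphi_2)=\frac{np}{r^2}P_nk^\circ+Y_j(\varphi_2). \tag{8}$$

i) *Locating the cutoff.* Let $J+1$ be the $\lceil np\rceil$th largest of the counts $nD_n(Z_i)$, and put $\delta_1=L^2/\sqrt{n\alpha}$. By (1), each of the two shells between radii $r$ and $r(1\pm\delta_1)$ has expected count at least $L\sqrt{n(1-p)}/e$. On $\mathcal E$, the counts outside the balls of radii $r(1\pm\delta_1)$ are within $C\sqrt{n(1-p)L}$ of their means.

Thus fewer than $np$ observations lie in the smaller ball, and more than $np$ lie in the larger one. Lemma 2 1) and (2) give $|J-n\alpha|\le CL^3\sqrt{n\alpha}$. So, on $\mathcal E$, both $J$ and $J+1$ belong to $\mathcal J$, and $M_J\ge np>M_{J+1}$.

ii) *Passing to the random level.* Put $y=\sqrt nV$ and $e_j=EM_j$. Both $M_j$ and $e_j$ are nonincreasing in $j$. Lemma 4 2) and $1-p\le Km$ give $\operatorname{Var}M_j\le CLy^2$.

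Let $j_-$ be the largest $j\in\mathcal J$ with $e_j\ge np+Ly$, or $\min\mathcal J$ if there is none. Let $j_+$ be the smallest $j\in\mathcal J$ with $e_j<np-Ly$, or $\max\mathcal J$ if there is none. By Chebyshev's inequality, $j_-\le J<j_+$ with probability at least $1-C/L$.

For $j_-<j<j_+$, we have $|e_j-np|\le Ly$. Divide these indices into at most $CL^4$ deterministic blocks of consecutive integers, on each of which $e_j$ varies by at most $L^{-3}y$. Blocks may be singletons. Consider the block endpoints together with $j_-$ and $j_+$. By Lemma 4 2), the bound $\|Y_j(\varphi_i)\|\le L^{-3}y$ holds at all these indices, for $i=0,1,2$, except with probability $CL^4L^6L^{-12}\le C/L$.

If $j$ belongs to a block $[j_1,j_2]$, monotonicity of $\xi_j$ in $j$ then gives
$$\|S_j(\varphi_i)-S_{j_1}(\varphi_i)\|\le2(M_{j_1}-M_{j_2})
=2\big(e_{j_1}-e_{j_2}+Y_{j_1}(1)-Y_{j_2}(1)\big)\le6L^{-3}y .$$
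The corresponding expectations differ by at most $2(e_{j_1}-e_{j_2})$. Hence, with probability at least $1-C/L$,
$$\|Y_J(\varphi_i)\|+\|Y_{J+1}(\varphi_i)\|\le CL^{-3}y,\qquad i=0,1,2. \tag{9}$$

iii) *The denominator.* Let $M=M_J$ be the number of retained observations, and put $\zeta=M/(np)-1\ge0$. By i), $M-np\le\mathcal Z(\mathcal A)\le Cnm\delta$. The bound (7), applied to a sample of size $n-1$, gives $e_j-e_{j+1}\le CLa$ for $j,j+1\in\mathcal J$. So (9) also gives
$$M-np\le M_J-M_{J+1}\le C(La+L^{-3}y).$$
Since $y/(np)=\varepsilon$, we obtain from (1)
$$\zeta\le Cm\delta/p,\qquad \zeta\le C\big(L^3/(n\alpha)+\varepsilon/L^3\big). \tag{10}$$

iv) *The estimators.* Both $\|P_nl\|^2/r^2$ and $\|P_nk^\circ\|^2/r^4$ have expectation at most $L/n+\varepsilon^2$. With probability at least $1-2/L$, both are therefore at most $b^2:=L^2/n+L\varepsilon^2$. By (1) and $P\psi^2\le\alpha$,
$$L^{149}/n\le\varepsilon\le CL^2/\sqrt{n\alpha},\qquad m/(p\sqrt n)\le C\sqrt L\,\varepsilon .$$
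These bounds and (10) imply $b^2\le C\varepsilon/L^3$ and $\zeta b\le CL^2\delta\varepsilon$. Now
$$\mu_n=\frac{rS_J(\varphi_1)}{np(1+\zeta)},\qquad
\Sigma_n^\circ=\frac{r^2S_J(\varphi_2)}{np(1+\zeta)}-(\mu_n\mu_n')^\circ .$$
Equations (8) and (9) give 1), then $\|\mu_n\|^2\le Cr^2\varepsilon/L^3$, and then 2).

For the trace, put
$$A_n=\sum_i(r^2-\|Z_i\|^2)_+,\qquad
B_n=\sum_i(\|Z_i\|^2-r^2)\big[1(Z_i\text{ is retained})-1(\|Z_i\|\le r)\big].$$
Every summand of $B_n$ is nonnegative. Since $Pk=\Sigma_F-r^2\mathbf I/d$,
$$\operatorname{tr}\Omega_n=\frac{\zeta A_n+B_n}{M}-\|\mu_n\|^2. \tag{11}$$
Only observations in $\mathcal A$ contribute to $B_n$, so $B_n\le Cr^2nm\delta^2$ and $B_n/M\le Cr^2L^{13}/(n\alpha)$. Also $A_n\le r^2(M+\mathcal Z(\mathcal A))\le2r^2M$. Part 3) follows from (10), (11) and 2).

v) *The randomized version.* On $\mathcal E$, the observations tied at the cutoff lie in $\mathcal A$. Given the sample, the sum of $\varphi_i$ over the retained observations has as its mean a convex combination of $S_J(\varphi_i)$ and $S_{J+1}(\varphi_i)$. By the formula for sampling without replacement, its conditional variance is at most $4\mathcal Z(\mathcal A)\le C\delta y^2$. It is thus within $L^{-3}y$ of its conditional mean, except with probability $CL^6\delta$. Finally, (10) remains valid because $np\le\lceil np\rceil\le M_J$. Step iv) applies to these sums. □

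**Proof of Corollary 1.** For i.i.d. centered vectors $W_i\in\mathbb R^s$ with identity covariance, Bentkus [20] bounds the error of the normal approximation to $n^{-1/2}\sum W_i$ over convex sets by $Cs^{1/4}E\|W_1\|^3/\sqrt n$. By Ball [21], enlarging or shrinking a convex set by a distance $h$ changes its standard normal measure by at most $Cs^{1/4}h$.

Apply the first result to $\sqrt d\,l(Z_i)/\sigma_l$ and $\sqrt{d'}\,k^\circ(Z_i)/\sigma_k$, using Proposition 1. By Theorem 1, outside an event of probability $C/L$, the standardized estimators are within $h=C\sqrt d/L^2$ and $h=C\sqrt{d'}\varrho/L^3$, respectively, of these normalized sums. The second result completes the proof. □

The normal case requires one more lemma. In it, and in the proofs of Theorems 2 and 3, constants may depend on $p$.

**Lemma 5.** *Let $Z\sim N_d(0,\mathbf I)$, with $p$ fixed. Then (R₁) and (R₂) hold with $K=Cd$. Moreover, $m\asymp\sqrt d$, $\alpha=e^{-d/2+O(\sqrt d)}$ and $\varrho\le Cd$. Each of $V^2,\sigma_l^2,\sigma_k^2$ is $e^{\kappa d+O(\sqrt d)}$, and*
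$$P\|l\|^3/\sigma_l^3+P\|k^\circ\|^3/\sigma_k^3\le e^{0.155d+O(\sqrt d)} .$$

*Proof.* The Berry–Esseen theorem for $\chi^2_d$ gives
$$r^2=d+\Phi^{-1}(p)\sqrt{2d}+O(1). \tag{12}$$
Stirling's formula then gives $g(r)\asymp1$. Thus $m\asymp\sqrt d$, and both $\alpha$ and $1/a$ are $e^{-d/2+O(\sqrt d)}$. The derivatives of $\log f(s)$ and $\log g(s)$ with respect to $\log s$ are $-s^2$ and $d-1-s^2$. Also $rf(r)/\alpha\ge r^2$. This verifies the conditions.

By Proposition 1, $\psi(Z)$ and $(1-r^2/R^2)_+^{(d-1)/2}$ agree up to factors polynomial in $d$. For $i=2,3$, the substitution $x=R^2/r^2$ gives
$$E(1-r^2/R^2)_+^{i(d-1)/2}=\frac m2\int_1^\infty e^{(d-1)\Psi_i(x)}\,x^{-1/2}e^{-(r^2-d+1)(x-1)/2}\,dx,$$
where
$$\Psi_i(x)=\frac i2\log\Big(1-\frac1x\Big)-\frac{x-1-\log x}2 .$$
The function $\Psi_i$ is strictly concave, is at most $-x/4$ for large $x$, and has its maximum at $x=1+\sqrt i$. Since $r^2-d=O(\sqrt d)$, Laplace's method yields $P\psi^i=e^{d\Psi_i^*+O(\sqrt d)}$, where
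$$\Psi_2^*=\Psi_2(1+\sqrt2)=\kappa-1,\qquad \Psi_3^*=\Psi_3(1+\sqrt3)=-1.0471\ldots$$

The ball $\{R\le r\}$ contributes only polynomial terms to the moments of $l$ and $k^\circ$. This gives the orders of $V^2$ and $\sigma_l^2$. Since $1+\sqrt2<3$, the region $x>3$ contributes an exponentially small fraction of $P\psi^2$. Hence $P(\psi^2\cos^2\beta)\ge P\psi^2/C$, and (3) gives $\varrho\le Cd$. Together with $\|k^\circ\|\le r\|l\|$, this gives the order of $\sigma_k^2$. The last assertion follows from $\Psi_3^*-\frac32\Psi_2^*=0.1547\ldots$ □

**Proof of Theorem 2.** Take $L=(\log n)^4$. By (12), if $d=d_n^*+x$ with $x=O(\log\log n)$, then
$$r^2=2\log n+x+O(1). \tag{13}$$

1) The radius $r$ increases with $d$. Hence (13) and $q(r)\ge e^{-r^2/2}/(C(1+r))$ give $n\alpha\ge(\log n)^{1249}\ge L^{300}$ for large $n$. Also $Kd\log n\le C(\log n)^3\le L$. Apply Corollary 1 and Lemma 5. Since $d\le(2+o(1))\log n$, the third-moment terms are at most $n^{-0.19+o(1)}$. The other terms are $O(1/L)$.

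2) Put $r_0^2=2\log n-C_1$. For a large constant $C_1$, (13) and the Berry–Esseen theorem give
$$P(R>r_0)\ge1-p+(\log n)^{-1/2}$$
when $d=\lceil d_n^*\rceil$ and $n$ is large. By monotonicity, this holds for all $d\ge d_n^*$.

Given $Z_i$, the probability that $nD_n(Z_i)\ge2$ is at most $nq(\|Z_i\|)$. The densities $g$ are bounded uniformly in $d$. So the expected proportion of observations with $\|Z_i\|>r_0$ and $nD_n(Z_i)\ge2$ is at most
$$Cn\int_{r_0}^\infty q\le Cnf(r_0)/r_0^2=O(1/\log n).$$
By the Markov and Chebyshev inequalities, more than $n(1-p)$ observations have depth $1/n$, with probability tending to one. On this event, $C_n(p)=\{D_n\ge1/n\}$ contains the whole sample. Consequently $\|\sqrt{nd}\,\mu_n/\sigma_l\|=O_p(d/\sigma_l)=o_p(1)$. The standard normal measure of the unit ball tends to zero, so $\Delta_1\to1$.

3) Theorem 1 applies as in 1). Together with Lemma 5, it gives
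$$\sqrt n\|\Omega_n\|/\sigma_k\le Cd/L^3+n^{((1-\kappa)t-1)/2+o(1)}$$
with probability tending to one. This proves the first case.

Now let $0<t<2$. For a sample of size $n-1$, let $j_0$ be an integer median of $N_u(r)$. It can be chosen independently of $u$, and it belongs to $\mathcal J$ by Lemma 2. The conditioning in Lemma 3, with $B=H_u^-$ and $B_0=(H_u^+)^c$, shows that every atom of $N_u(r)$ is at most $C/\sqrt{n\alpha}$.

Put $b=rL^{-3}/\sqrt{n\alpha}$. For typical samples and $|\rho-r|\le2b$, Lemma 2 3) gives $|N_u(\rho)-N_u(r)|\le C\sqrt{n\alpha}/L^2$. Hence
$$P(N_u(\rho)\ge j_0)=1/2+O(L^{-2}),\qquad|\rho-r|\le2b .$$
Let $\varphi_\pm$ be the indicators of the annuli $b\le\pm(\|z\|-r)\le2b$. Each of $U_{j_0}(\varphi_+)$ and $-U_{j_0}(\varphi_-)$ has mean $(1/2+o(1))ng(r)b$. By Lemma 4 1), its variance divided by its squared mean is at most
$$CL^8\alpha V^2/m^2=e^{(\kappa-1/2)d+o(d)}\to0 .$$
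Thus both exceed $ng(r)b/3$ with probability tending to one.

If $J\le j_0$, the observations counted by $U_{j_0}(\varphi_+)$ are retained. If $J\ge j_0$, those counted by $-U_{j_0}(\varphi_-)$ are trimmed. Each such observation contributes at least $rb$ to $B_n$. Therefore (11) gives
$$\operatorname{tr}\Omega_n\ge mb^2/3-\|\mu_n\|^2 .$$
Here $mb^2=n^{t/2-1+o(1)}$, whereas $\|\mu_n\|^2=O_p(\sigma_l^2/n)$ and $\sigma_l^2/n=n^{\kappa t-1+o(1)}$. Since $\kappa<1/2$, the bound on the trace follows. The second case follows from $\|\Omega_n\|\ge\operatorname{tr}\Omega_n/\sqrt d$ and $\sigma_k=n^{\kappa t/2+o(1)}$. □

**Proof of Corollary 2.** Constants here depend on $\nu$. The density of $\log R$ is proportional to $e^{dx}(1+e^{2x}/\nu)^{-(\nu+d)/2}$. It is log-concave, with logarithmic derivative in $(-\nu,d)$. Its variance is bounded uniformly in $d\ge1$, because $R^2$ is $\nu$ times a ratio of independent $\chi_d^2$ and $\chi_\nu^2$ variables.

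A log-concave density has an increasing hazard rate, and its value at the median is at least an absolute constant divided by its standard deviation. Since $p\ge1/2$, we get $rg(r)\ge(1-p)/C$. The case $d=1$ gives $rf(r)\ge\alpha/C$, because $r$ exceeds the median of the absolute value of a coordinate. Together with the bounds on the logarithmic derivatives, this verifies (R₁) and (R₂) with $K=Cd$.

The lower bound on the logarithmic derivative also gives $P(R\ge2r\sqrt d)\ge(2\sqrt d)^{-\nu}(1-p)$. On this event, $\psi\ge\omega\{u_1\ge1/(2\sqrt d)\}\ge1/C$ by the Paley–Zygmund inequality. Hence
$$\alpha\ge P\psi^2\ge(1-p)d^{-\nu/2}/C .$$
By (1), $V^2\le m+K^2m^2/\alpha\le d^Cm$. So (3) gives $\varrho\le d^C$.

Since $\|l\|\le r(1+a)/p$ and $\|k^\circ\|\le r^2(1+a)/p$, both standardized third moments are at most
$$d^C(1+a)/V\le d^C\big(m^{-1/2}+(P\psi^2)^{-1/2}\big)\le d^C(1-p)^{-1/2}.$$
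Apply Corollary 1 with $L=(d\log n)^{A}$, choosing first $A$ and then $A_\nu$ sufficiently large in terms of $\nu$. □

**Proof of Theorem 3.** Part 1) follows from Lemma 5 and $\lambda\to1$. If $t<2$, Theorem 2 1), applied to balls, shows that $\log(\sqrt n\|\mu_n\|/\sigma_l)$ is bounded in probability. Lemma 5 then gives the exponent. If $t>2$, Theorem 2 2) shows that $\mu_n$ equals the sample mean with probability tending to one, and the norm of the sample mean is $n^{-1/2+o_p(1)}$. □
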